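\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\nb}{\overline{\nu}}
\newcommand{\Zh}{\widehat{Z}}

\begin{document}

\title{On the Undecidability of Finite-Band Optimality in the Dividend Problem with a Critical Linear Premium}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study De Finetti's dividend problem, without a penalty at ruin, for a compound Poisson surplus with premium rate $p(x)=c+qx$. This is the critical case in which the surplus earns interest at the discount rate $q\geq0$. The claim density is constant on unit cells, and its values have a rational generating function. We prove that no algorithm can decide from this rational function whether a strategy with finitely many dividend bands is optimal. When the number of bands is finite, it has no computable bound. Deciding whether a single barrier is optimal is at least as hard as the Positivity Problem for linear recurrences.

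The obstruction extends to noncritical models. For an interest rate $\epsilon<q$, it is undecidable whether the number of bands stays bounded as $\epsilon\uparrow q$. The same holds as $q\downarrow0$ in the classical Cram\'er--Lundberg model with claim intensity $\lambda$ and safety loading $q/\lambda$. For $q>0$ and a linear premium capped at a level given in binary, comparing the number of bands with a given integer is EXPTIME-hard.
\end{abstract}

\noindent\textbf{Keywords} optimal dividends $\star$ surplus-dependent premium $\star$ band strategy $\star$ integro-differential HJB equation $\star$ undecidability

\noindent\textbf{Mathematics Subject Classification} 93E20, 91G05, 03D35, 68Q17

\section{Introduction}

The Cram\'er--Lundberg model describes the reserve of an insurer as a steady income minus a compound Poisson stream of claims. De Finetti \cite{finetti} proposed to value a company by the expected discounted dividends that it can pay before ruin. Gerber \cite{Gerber} showed that the best policy in this model is a band strategy, in which intervals of waiting alternate with intervals of paying. Azcue and Muler \cite{AM} recovered this from the Hamilton--Jacobi--Bellman (HJB) equation and found an example that needs two bands. Albrecher and Thonhauser \cite{AT} treated a surplus that earns interest at a rate below the discount rate. Avram et al.\ \cite{APP}, Loeffen \cite{Loeffen}, Kyprianou et al.\ \cite{KRS} and Loeffen and Renaud \cite{LR} gave conditions under which one band, that is, a barrier, suffices for a L\'evy process. Miao \cite{Miao} has recently studied that question for renewal models.

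When one band is not enough, the procedures of Schmidli \cite{Schmidli}, Avram et al.\ \cite{APP2} and Albrecher and Garcia Flores \cite{AGF} add bands one at a time until the HJB equation holds. It is pointed out in \cite{AGF} that these procedures do not reveal in advance whether finitely many bands will do.

Marciniak and Palmowski \cite{MP} let the premium rate be a function $p$ of the surplus, with $p(x)=c+\epsilon x$ as the main example. They gave a necessary and sufficient condition for a barrier to be optimal, observed that it can be hard to check, and left the case of several bands open. This raises the question whether the shape of the optimal strategy can be determined from the data of the model at all.

In this paper, we show that in general it cannot. When $\epsilon$ equals the discount rate $q$, the optimal bands, read upwards from zero, can follow the run of an arbitrary computer program. The program is carried by the claim distribution alone, and this distribution is specified by one rational function. Finitely many bands are optimal exactly when the program halts. In the same model, checking the optimality of a single barrier is at least as hard as a long-standing open problem on linear recurrences. The case $\epsilon=q$ lies just outside the ``speed condition'' assumed in \cite{MP}. We therefore also prove undecidability and intractability results for models that satisfy it, including the classical model with a constant premium.

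Some of our tools have precedents in computability theory. Moore \cite{Moore}, Koiran et al.\ \cite{KCG} and Siegelmann and Sontag \cite{SS} simulate machines by piecewise affine maps, storing a word in the digits of a number. Balaji et al.\ \cite{Balaji} remove subtractions with a common offset to prove that value iteration for Markov decision processes is EXPTIME-complete. Piribauer and Baier \cite{PB} reduce the Positivity Problem to questions on such processes with a counter, and Varonka and Watanabe \cite{VW} study reachability for Bellman operators. Our use of a square to penalize wrong digits was suggested by the equality test for probabilistic automata of Nasu and Honda \cite{NH} and by Yarotsky's approximation of $x^2$ \cite{Yar}.

The difficulty specific to dividends is that there are no internal states, menus of actions or rewards to design. The state is one real number, it moves continuously between claims, and the same claim law acts at every level. Most of the work consists in finding a law for which this continuous control problem has an exact solution that reproduces a given computation.

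Section \ref{sec:model} describes the model, and Section \ref{sec:pre} collects the tools. The theorems are stated in Section \ref{sec:main}, illustrated in Section \ref{sec:examples} and proved in Section \ref{sec:proof}. Section \ref{sec:remarks} discusses their scope.

\section{The Model}\label{sec:model}

Claims $C_1,C_2,\ldots$ are i.i.d.\ copies of a positive random variable $C$ with an absolutely continuous law $F$. They arrive according to an independent Poisson process $(N_t)$ with intensity $\lambda>0$. Under a dividend strategy $\pi$ the surplus satisfies
\[
X_t=x+\int_0^t p(X_s)\,ds-\sum_{k=1}^{N_t}C_k-L^\pi_t ,
\]
where the premium rate $p$ is positive, nondecreasing and Lipschitz. The cumulative dividend process $L^\pi$ is adapted, nondecreasing and right-continuous, with $L^\pi_{0-}=0$. Payments may bring the surplus to zero but not below it, and they stop at the ruin time $T:=\inf\{t\geq0:X_t<0\}$. For a discount rate $q\geq0$ the value function is
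\[
v(x):=\sup_\pi\E_x\int_{[0,T[}e^{-qt}\,dL^\pi_t .
\]
A strategy is \emph{optimal} if it attains $v(x)$ for every $x\geq0$.

A \emph{band strategy} is given by levels
$0=\underline a_1\leq a_1<\underline a_2\leq a_2<\cdots$,
either finitely many or tending to infinity. Nothing is paid on the \emph{waiting intervals} $[\underline a_k,a_k[$. At a \emph{barrier} $a_k$ the whole premium is paid out. From any other level, the surplus is reduced at once to the nearest barrier below. The number of bands is the number of barriers, and a \emph{barrier strategy} has one band. Our object of study is
\[
\cN:=\inf\{k:\text{some strategy with $k$ bands is optimal}\},\qquad \inf\emptyset=\infty .
\]

An algorithmic question needs finitely described data. Let $\cR$ be the class of laws whose density equals a constant $f_N$ on each cell $]N-1,N]$, $N=1,2,\ldots$, where $\sum_N f_N\zeta^N$ is a ratio of polynomials with rational coefficients. A law $F\in\cR$ is given to an algorithm as this pair of polynomials. Every such law has a bounded density and an exponential moment.

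The speed condition of \cite{MP} requires that the total discounted premium along the claim-free path from $x$ be bounded by an affine function of $x$. For $q>0$ it holds if $p$ is bounded, or if $p(x)=c+\epsilon x$ with $\epsilon<q$. It fails for $\epsilon=q$.

\section{Preliminaries}\label{sec:pre}

Put $\nu:=\lambda F$, $\nb(x):=\nu(]x,\infty[)$ and $K:=q+\nb$. For functions vanishing on $]-\infty,0[$, the generator of the uncontrolled surplus is
\[
\cA h(x)=p(x)h'(x)-\lambda h(x)+\int_0^x h(x-y)\,\nu(dy).
\]
Throughout, a prime denotes the right derivative.

Fix $u>0$ and define $r$ and $\chi$ by
\begin{equation}\label{rchi}
p(x)=(q+\lambda)u+qx-r(x),\qquad \chi(x):=u\nb(x)-\lambda u+\int_0^x\nb(y)\,dy .
\end{equation}
For a nondecreasing right-continuous function $Z$ vanishing on $]-\infty,0]$, let $h_Z(x):=u+x+Z(x)$ for $x\geq0$, and define the \emph{slack}
\begin{align}
\Psi[Z](x)&:=\chi(x)+r(x)+(q+\lambda)Z(x)-\int_0^\infty Z(x-y)\,\nu(dy)\label{psi1}\\
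&\phantom{:}=\chi(x)+r(x)+\int_{]0,x]}K(x-y)\,dZ(y).\label{psi2}
\end{align}
A direct computation gives $(\cA-q)h_Z=pZ'-\Psi[Z]$. We need a version of the usual verification argument that does not use the speed condition.

\begin{lemma}[Verification]\label{ver}
Suppose that $\nb>0$ everywhere. Let $Z$ be as above, locally Lipschitz and right-differentiable at every point.
\begin{itemize}
\item[(i)] If $pZ'\leq\Psi[Z]$ on $[0,\infty[$, then $v\leq h_Z$.
\item[(ii)] Suppose in addition that, for some band strategy, $pZ'=\Psi[Z]$ on the waiting intervals, $Z'=0$ outside them, and $\Psi[Z]=0$ at the barriers. Then this strategy is optimal and $v=h_Z$.
\end{itemize}
\end{lemma}

Our model of computation is the \emph{queue machine}. It has a finite alphabet and finitely many states, some but not all of which are accepting. A configuration consists of a state and a nonempty word. In one step the machine removes the first letter. Depending on this letter and on the state, it then changes the state and appends a nonempty word. The machine runs forever, and it \emph{accepts} if it ever visits an accepting state.

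Queue machines simulate Turing machines with quadratic slowdown, by a standard construction. The word holds an end marker and the tape, with the head and its state marked. During one rotation of the word, the machine remembers the last two letters read and writes the updated tape, adding blanks beside the marker. In particular, there is a fixed \emph{universal} queue machine such that, from any Turing machine $M$, one can compute a configuration that is accepted if and only if $M$ halts on the empty input.

The \emph{Positivity Problem} asks whether all terms of a given rational linear recurrence sequence are nonnegative. Its decidability is a long-standing open question. An algorithm for it, even for recurrences of order six, would resolve open problems in Diophantine approximation \cite{OW}.

\section{Main Results}\label{sec:main}

In all statements $\lambda>0$ is an arbitrary fixed rational number.

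\begin{theorem}\label{main}
Let $q\geq0$ be rational. There are a rational $c>0$ and an algorithm that assigns to every Turing machine $M$ a law $F_M\in\cR$ with the following properties. For the premium $p(x)=c+qx$ and the claim law $F_M$, the value function is finite, a band strategy is optimal, and
\[
\cN<\infty\quad\Longleftrightarrow\quad M\text{ halts on the empty input}.
\]
Hence no algorithm decides, given $F\in\cR$, whether a strategy with finitely many bands is optimal for this premium.
\end{theorem}

\begin{corollary}\label{cor}
For $q$ and $p$ as in Theorem \ref{main}, no computable function of $F\in\cR$ bounds $\cN$ on the set of laws with $\cN<\infty$.
\end{corollary}

The next two theorems concern models with a positive discount rate that satisfy the speed condition. The instances used in their proofs also have a positive safety loading, $p(0)>\lambda\E C$.

\begin{theorem}\label{sub}
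Both of the following problems, with input $F\in\cR$, are undecidable.
\begin{itemize}
\item[(i)] Fix a rational $q>0$ and take $c$ from Theorem \ref{main}. For the premium $p(x)=c+\epsilon x$, is $\limsup_{\epsilon\uparrow q}\cN<\infty$?
\item[(ii)] For the discount rate $q$ and the constant premium $(\lambda+q)\E C$, is $\limsup_{q\downarrow0}\cN<\infty$?
\end{itemize}
\end{theorem}

\begin{theorem}\label{cap}
Let $q>0$ be rational. The following problem is EXPTIME-hard, and so has no polynomial-time algorithm. Given $F\in\cR$, a rational $c>\lambda\E C$, and positive integers $L$ and $k$ in binary, decide whether $\cN\leq k$ for the premium $p(x)=c+q\min(x,L)$.
\end{theorem}

Finally, we turn to the optimality of a single barrier.

\begin{theorem}\label{pos}
Let $q\geq0$ be rational. The Positivity Problem reduces to the following problem. Given $F\in\cR$ and a rational $c>0$, decide whether some barrier strategy is optimal for the premium $p(x)=c+qx$.
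\end{theorem}

\section{Examples}\label{sec:examples}

In this section $p(x)=(q+\lambda)u+qx$, so that $r\equiv0$.

\subsection{Exponential Claims}
If $C$ is exponential with mean $u$, then $\chi\equiv0$. Lemma \ref{ver} with $Z\equiv0$ shows that $v(x)=u+x$ and that \emph{every} band strategy is optimal.

Our laws are obtained by disturbing this indifference. We gather the exponential mass into sparse cells. Then $\chi$ rises between these cells and falls inside them, so that positive barriers can occur only at their right endpoints. Much smaller adjustments of the masses decide which endpoints are used. Finitely many further claim sizes pass information from each endpoint to higher ones.

\subsection{An Aperiodic Band Pattern}
Let $\cos\vartheta=3/5$. Apply Lemma \ref{law} below with $n=1$, $Q=0$, $\theta=1$ and $b_1(t)=\frac12\cos t\vartheta$. Then apply Proposition \ref{solve} to
\[
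Z=Z^\circ+\sum_{t\geq0}\beta^{t+1}b_1(t)^+\,\I_{[256t+144,\,256t+152[}.
\]
This gives a law in $\cR$ whose optimal barriers are $0$, all the levels $256t+152$, and those levels $256t+144$ for which $\cos t\vartheta>0$. As $\vartheta/\pi$ is irrational, the pattern never becomes periodic.

\subsection{Goldbach's Conjecture}
Let $M$ search for an even number greater than two that is not a sum of two primes. An insurer with claim law $F_M$ needs infinitely many bands if and only if Goldbach's conjecture is true.

\section{Proofs}\label{sec:proof}

\subsection{Proof of the Verification Lemma \ref{ver}}

Fix a strategy. Between claims, $X_t\leq X_s+\int_s^tp(X_y)\,dy$ for $s<t$. Since $Z$ is nondecreasing and locally Lipschitz, $t\mapsto Z(X_t)$ is locally the sum of a linear and a nonincreasing function. Its derivative is at most $p(X_t)Z'(X_t)$ almost everywhere. Thus
\[
dh_Z(X_t)+dL^\pi_t\leq p(X_t)h_Z'(X_t)\,dt
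\]
between claims. A lump sum paid at time zero or just after a claim does not increase $h_Z(X)+L^\pi$ either. The surplus is bounded above on bounded time intervals, so compensating the claims gives
\begin{equation}\label{dynkin}
\E_x\Big[e^{-qt}h_Z(X_t)\I_{\{t<T\}}+\int_{[0,t]\cap[0,T[}e^{-qs}dL^\pi_s\Big]
\leq h_Z(x)+\E_x\int_0^{t\wedge T}e^{-qs}(pZ'-\Psi[Z])(X_s)\,ds .
\end{equation}
As $h_Z\geq0$, this proves (i).

For the band strategy in (ii), inequality \eqref{dynkin} is an equality and the last integral vanishes. The surplus stays below some level $A$, so ruin occurs at a rate of at least $\nb(A)>0$. Hence the first term on the left tends to zero as $t\to\infty$, also when $q=0$.\qed

\subsection{A Recursion with Nonnegative Coefficients}

Claim probabilities are nonnegative, and the controller only maximizes. We therefore need a simulation of machines by maps that are both increasing and convex.

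\begin{lemma}\label{net}
For every queue machine there exist $n$, a nonnegative rational $n\times n$ matrix $Q$ with zero diagonal and zero last column, and $b\in\mathbb Q^n$ with $b_n=0$, such that the following holds. From an initial configuration one can compute in polynomial time a rational vector $z(0)\geq0$ for which the sequence
\[
z(t+1)=(Qz(t)+b)^+
\]
satisfies $z_i(t)<1$ for all $t$ and all $i<n$. Moreover, $z_n(t)\in[4,12]$ if $t\geq2$ and the state at time $t-2$ is accepting, and $z_n(t)=0$ otherwise.
\end{lemma}

\begin{proof}
Label the states $0,\ldots,k-1$ and label the letters by positive multiples of $k$. A state $s$ and a letter $w$ are then determined by the \emph{digit} $e=s+w$. Let $s_e$ be the new state and $\omega^e$ the appended word for this pair. Let $D$ be the largest digit, and take an integer $\kappa$ so large that $\delta:=D/(\kappa-1)\leq1/16$. Encode the configuration $(s,w_1\cdots w_m)$ by
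\[
\sigma=\frac s\kappa+\sum_{i=1}^mw_i\kappa^{-i},\qquad \ell=\kappa^{-m}.
\]
Both numbers lie in $[0,\delta]$. For each digit $e$ put $\alpha_e:=\sum_i\omega^e_i\kappa^{1-i}\leq\kappa\delta\leq2D$ and
\[
\Phi_e(\sigma,\ell):=\big(\kappa\sigma-e+s_e/\kappa+\alpha_e\ell,\ \kappa^{1-|\omega^e|}\ell\big).
\]
If $d=s+w_1$ is the current digit, then $\Phi_d(\sigma,\ell)$ encodes the next configuration. Consider the eight polynomials
\[
g_\xi^\pm(\sigma,\ell):=\tfrac14-\sigma^2\pm\tfrac14\xi,\qquad \xi\in\{\sigma,\ \ell,\ \sigma\ell,\ \ell^2\},
\]
which we also denote by $g_1,\ldots,g_8$. They have two useful properties.

First, they recognize the current digit. At the code of any configuration, $g_j\in[1/8,3/8]$. Now let $e\neq d$ and $(\tilde\sigma,\tilde\ell)=\Phi_e(\sigma,\ell)$. Each of $\kappa\sigma-d$, $s_e/\kappa$ and $\alpha_e\ell$ lies in $[0,\delta]$. Hence $|\tilde\sigma|\geq3/4$, while $0<\tilde\ell\leq\delta$. It follows that
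\begin{equation}\label{wrong}
g_j(\tilde\sigma,\tilde\ell)\leq\tfrac14-|\tilde\sigma|\big(|\tilde\sigma|-\tfrac14\big)<0 .
\end{equation}

Second, each $g_j\circ\Phi_e$ is a nonnegative combination of $g_1,\ldots,g_8$ plus a constant. Indeed, expanding gives
\[
g_j\circ\Phi_e=-\kappa^2\sigma^2+\sum_\xi c_\xi\,\xi+\text{const},
\]
where $|c_\xi|/\kappa$ is bounded in terms of $D$ alone. Up to a constant, the right-hand side equals
\[
\sum_\xi\Big[\Big(\frac{\kappa^2}8+2c_\xi\Big)g_\xi^++\Big(\frac{\kappa^2}8-2c_\xi\Big)g_\xi^-\Big].
\]
Fix $\kappa$ so large that all these coefficients are nonnegative, and write $g_j\circ\Phi_e=\sum_i\gamma_{jei}\,g_i+b_{je}$.

Now use coordinates indexed by the pairs $(j,e)$, with the recursion
\[
z_{je}(t+1)=\Big(\sum_i\gamma_{jei}\sum_{e'}z_{ie'}(t)+b_{je}\Big)^+ .
\]
Let $(\sigma_t,\ell_t)$ be the code at time $t$. Choose a digit $e_0$ whose state is not accepting. Set $z_{je_0}(0)=g_j(\sigma_0,\ell_0)$, and $z_{je}(0)=0$ for $e\neq e_0$. Suppose that $\sum_ez_{je}(t)=g_j(\sigma_t,\ell_t)$ for all $j$. By \eqref{wrong}, $z_{je}(t+1)$ equals $g_j(\sigma_{t+1},\ell_{t+1})$ if $e$ is the digit at time $t$, and vanishes otherwise. By induction this holds for all $t$.

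To obtain a zero diagonal, take two copies of these coordinates with equal initial values, and compute each copy from the other. Finally, add the coordinate $z_n(t+1)=32\sum_ez_{1e}(t)$ with $z_n(0)=0$. Here the sum is taken in one copy, over the digits whose state is accepting.
\end{proof}

\subsection{Construction of the Claim Distribution}

Fix a rational $q\geq0$, a nonnegative rational $n\times n$ matrix $Q$ with zero diagonal, and a bound $B\geq1$. Let $P:=2^{n+7}$ and fix an integer $u\geq10P$. The rational number $\beta>0$ will be small. All constants in $O(\cdot)$, and all smallness requirements on $\beta$, depend only on $q,\lambda,n,Q,B$ and $u$.

We call $[tP,(t+1)P[$ the \emph{period} $t$. It contains the \emph{gates}
\[
G_{t,i}:=tP+P/2+2^{i+3},\qquad i=1,\ldots,n,
\]
and the \emph{resets} $G_{t,i}+8$. Gates and resets are called \emph{sites}. They are multiples of $8$, and they lie in $[P/2,5P/8]$ modulo $P$. For a site $a$, let $a^-$ be the preceding site, with $a^-=0$ for the first one. Then $8\leq a-a^-\leq P$. The \emph{links} are the integers
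\[
N_{ik}:=P+2^{i+3}-2^{k+3}-4\in[7P/8,9P/8],\qquad i\neq k .
\]
They are congruent to $12$ modulo $16$. They are distinct, because a sum of two powers of $2$ determines its terms.

Write $\nu_N:=\nu(]N-1,N])$. We will have $\nu_N=0$ unless $N$ is a site or a link. Suppose that $Z$ increases only on the intervals $[a'-1,a']$, where $a'$ runs over the sites. Then, for every site $a$,
\begin{equation}\label{flat}
\int_0^\infty Z(x-y)\,\nu(dy)=\sum_N\nu_NZ(a-N)\qquad\text{if }|x-a|\leq1 .
\end{equation}
Indeed, $x-y\in[a-N-1,a-N+2]$ for $y\in\,]N-1,N]$. If $N$ is a link, then $a-N\equiv4$ modulo $8$. If $N$ is a site, then $a-N$ is within $P/8$ of a multiple of $P$. In both cases $Z$ is constant on that interval.

For $\theta\in\{0,1\}$, let $Z^\circ$ be the step function that jumps by $\theta\beta^{t+1}$ at each reset of period $t$. In this subsection $r\equiv0$.

\begin{lemma}\label{law}
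Let $\beta$ be small enough. Let $b_i(t)\in[-B,B]$, $1\leq i\leq n$, $t\geq0$, be rational numbers given by rational generating functions in $t$. Then one can compute $F\in\cR$ with the following properties.
\begin{itemize}
\item[(a)] $\nu_N=0$ unless $N$ is a site or a link, and $\nu_{N_{ik}}=(q+\lambda)\beta Q_{ik}$.
\item[(b)] $\nb(x+P)\geq\nb(x)/2>0$ for all $x\geq0$.
\item[(c)] $|(u+\frac12)\nu_a-(a-a^-)\nb(a^-)|\leq\nb(a^-)$ for every site $a$.
\item[(d)] $\Psi[Z^\circ](G_{t,i})=-(q+\lambda)\beta^{t+1}b_i(t)$, and $\Psi[Z^\circ]=0$ at every reset.
\item[(e)] $\lambda\E C=\lambda u-qZ^\circ(\infty)$.
\end{itemize}
\end{lemma}

We first record two consequences of (b). If $x$ is in period $t$, then $\nb(x)\geq\lambda2^{-t-1}$. If $y\leq x$ is in period $s$, then $\nb(x-y)\leq2^{s+1}\nb(x)$. So, if $Z$ increases by $O(\beta^{s+1})$ over period $s$, summing a geometric series gives
\begin{equation}\label{small}
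\beta^{t+1}=O(\beta)\nb(x),\qquad \int_{]0,x]}\nb(x-y)\,dZ(y)=O(\beta)\nb(x).
\end{equation}

\begin{proof}
The masses of the links are prescribed by (a). We choose the masses $\nu_a$ of the sites in increasing order so that (d) holds. During the construction, $\nb(x)$ stands for $\lambda-\nu([0,x])$. By \eqref{psi2},
\[
\Psi[Z^\circ](x)=\chi(x)+qZ^\circ(\infty)+E(x),\qquad
E(x):=\int_{]0,x]}\nb(x-y)\,dZ^\circ(y)-q\big(Z^\circ(\infty)-Z^\circ(x)\big).
\]
Let $\tau(a)$ be the value required in (d), and put $\tau(0):=0=\Psi[Z^\circ](0)$. Subtracting the conditions at $a$ and at $a^-$ gives
\begin{multline}\label{rec}
(u+\tfrac12)\nu_a=(a-a^-)\nb(a^-)-\sum_{\text{links }N\in]a^-,a[}\nu_N\big(u+a-N+\tfrac12\big)\\
+E(a)-E(a^-)-\tau(a)+\tau(a^-).
\end{multline}
The right-hand side does not involve $\nu_a$, so this equation defines $\nu_a$.

We prove (b) and (c) together by induction. Suppose that (c) holds at all sites before $a$, so that their masses are nonnegative. Let $0\leq x\leq y\leq\min(x+P,a-1)$. Let $x_0$ be the last site not exceeding $x$, or $0$ if there is none. By (c), the cells of sites contribute at most
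\[
\frac98\cdot\frac{2P+1}{u}\,\nb(x_0)\leq\frac14\nb(x_0)
\]
to $\nu(]x_0,y])$. The links contribute $O(\beta)$, and only if $x_0\leq5P/8$. In that case $\nb(x_0)\geq3\lambda/4$, by the same estimate started from $0$. Hence $\nb(y)\geq\nb(x_0)/2\geq\nb(x)/2$.

It follows that $\nb>0$ on $[0,a-1]$ and that \eqref{small} holds there. It also holds at $x=a$, with $\nb(a-1)$ on the right. Therefore all terms on the right of \eqref{rec} after the first are $O(\beta)\nb(a^-)$. This gives (c) at $a$ and completes the induction.

By (c), $\nu_a\geq7\nb(a^-)/(u+\frac12)$. Thus $\nb(x)\to0$, and $\nu/\lambda$ is a probability law. Letting $a\to\infty$ in (d) yields (e).

It remains to show that $F\in\cR$. For integers $k$, put $h(k):=u+k+\frac12+Z^\circ(k)$ if $k\geq0$, and $h(k):=0$ if $k<0$. By \eqref{rchi}, \eqref{psi1} and \eqref{flat}, condition (d) at a site $a$ reads
\[
\sum_{\text{sites }a'}\nu_{a'}h(a-a')=\lambda a+(q+\lambda)Z^\circ(a)-\tau(a)-\sum_{\text{links }N}\nu_Nh(a-N).
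\]
Write $a=tP+y$, where $y$ runs over the $2n$ sites of period $0$. Multiply by $\zeta^t$ and sum over $t$. We obtain a linear system $H(\zeta)S(\zeta)=R(\zeta)$, where
\[
S_y(\zeta)=\sum_{t\geq0}\nu_{tP+y}\zeta^t,\qquad H_{yy'}(\zeta)=\sum_{t\geq0}h(tP+y-y')\zeta^t .
\]
On each residue class modulo $P$, the functions $h$ and $Z^\circ$ are eventually linear combinations of $1$, $t$ and $\beta^t$. So the entries of $H$ and $R$ are explicit rational functions over $\mathbb Q$. The matrix $H(0)$ is triangular with diagonal entries $u+\frac12$. Hence $S=H^{-1}R$ is rational and computable, and so is $\sum_Nf_N\zeta^N$.
\end{proof}

\subsection{On the Value Function for the Constructed Laws}

We now show that conditions at the sites alone determine the solution of the continuous problem. Let $F$ be a law from Lemma \ref{law}. For later use, we allow any discount rate $\tilde q\in[0,q+1]$ and any premium
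\[
p(x)=(\tilde q+\lambda)u+\tilde qx-r(x),
\]
where $r$ is Lipschitz, $r(0)=0$ and $0\leq r'\leq\min(\tilde q,\nb)$ almost everywhere. The slack is computed with $\tilde q$ and $r$. Note that $\chi$ depends on neither.

\begin{proposition}\label{solve}
Let $\beta$ be small enough. Let $Z$ be a step function that jumps only at sites, with jumps $d(a)\in[0,13\beta^{t+1}]$ in period $t$. Suppose that, at every site $a$,
\begin{equation}\label{compl}
\Psi[Z](a)\geq0,\qquad d(a)\Psi[Z](a)=0 .
\end{equation}
Then there is an optimal band strategy whose barriers are $0$ and the sites with $d(a)>0$. Its waiting intervals have length at most $1/4$. We have $v=h_{\Zh}$, where $\Zh=Z$ outside the waiting intervals, and $\Psi[\Zh](x)>0$ for every $x>0$ that is not a site. Moreover,
\begin{equation}\label{count}
\cN=1+\#\{a:d(a)>0\}.
\end{equation}
\end{proposition}

\begin{proof}
Fix a site $a$ in period $t$ and write $\mu:=\nb(a^-)$. Inside the cell $]N-1,N[$ we have $\chi'=\nb-u\nu_N$. The links have mass $O(\beta)$ and occur only where $\mu\geq\lambda/2$. Also $u\nu_a\geq6\mu$ by (c). Together with (b), this gives, almost everywhere,
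\begin{equation}\label{slopes}
(\chi+r)'\geq\mu/4\quad\text{on }]a^-,a-1[,\qquad (\chi+r)'\leq-\mu\quad\text{on }]a-1,a[ .
\end{equation}
On $[a-1,a]$ put $Y(x):=(\chi+r)(x)-(\chi+r)(a)$.

We first replace each jump by a continuous ramp. If $d(a)>0$, solve
\[
-p\Delta'=\varphi,\qquad \varphi:=Y-(\tilde q+\lambda)\Delta,\qquad \Delta(a)=0,
\]
backwards from $a$. Then $\varphi'=Y'+(\tilde q+\lambda)\varphi/p$ and $\varphi(a)=0$. Since $p\geq(\tilde q+\lambda)u$,
\[
\varphi(x)=\int_x^a(-Y'(y))\exp\Big(-\int_x^y\frac{\tilde q+\lambda}{p(s)}\,ds\Big)dy\geq\frac\mu2(a-x).
\]
So $\Delta$ is strictly decreasing and $\Delta(a-\frac14)\geq\mu/(64p(a))$. This exceeds $13\beta^{t+1}$, because $\mu\geq\lambda2^{-t-1}$ and $p(a)=O(t+1)$. Hence $\Delta(\underline a)=d(a)$ for a unique $\underline a\in\,]a-\frac14,a[$. Put $\Zh:=Z(a)-\Delta$ on $[\underline a,a]$, and $\Zh:=Z$ outside all such ramps. The function $\Zh$ is continuous, nondecreasing and piecewise $C^1$.

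Next we examine its slack. By \eqref{psi1} and \eqref{flat}, $\Psi[\Zh]=\Psi[Z]$ at all sites, and
\[
\Psi[\Zh](x)=\Psi[Z](a)+Y(x)-(\tilde q+\lambda)\big(Z(a)-\Zh(x)\big),\qquad x\in[a-1,a].
\]
If $d(a)=0$, this is positive for $x<a$. If $d(a)>0$, it equals $\varphi=p\Zh'>0$ on $[\underline a,a[$. It is then positive on $[a-1,\underline a]$ too, since $Y$ is decreasing and $\Zh$ is constant there.

At $a^-$ the slack is nonnegative; for $a^-=0$ it is zero. On $[a^-,a^-+1]$ it has the same increments as $\chi+r$. This follows from \eqref{flat}, and it is trivial if $a^-=0$. So the slack is positive on $]a^-,a^-+1]$. Finally, $\Zh$ is constant on $[a^-,a-1]$. For $x\in[a^-+1,a-1]$, formulas \eqref{psi2}, \eqref{slopes} and \eqref{small} therefore give
\[
\Psi[\Zh](x)\geq\Psi[\Zh](a^-)+\frac\mu4-\int_{]0,a^-]}\nb(a^--y)\,d\Zh(y)\geq\frac\mu4-O(\beta)\mu>0 .
\]
Lemma \ref{ver} now applies, with the ramps $[\underline a,a[$ as waiting intervals.

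To prove \eqref{count}, take any optimal band strategy. Outside its waiting intervals $v'=1$, so these intervals cover the ramps. Inside them, conditioning on the first claim gives $(\cA-q)v=0$. So they avoid every interval on which $\Zh'=0<\Psi[\Zh]$. Thus the first waiting interval is empty, and different ramps lie in different waiting intervals.
\end{proof}

\subsection{Proofs of Theorem \ref{main} and Corollary \ref{cor}}\label{sec:mainproof}

Fix a queue machine and an initial configuration, and take $Q$, $b$ and $z(t)$ from Lemma \ref{net}. Put $b(0):=z(0)$, $b(t):=b$ for $t\geq1$, and $z(-1):=0$. Then
\[
z(t)=\big(Qz(t-1)+b(t)\big)^+\qquad\text{for all }t\geq0 .
\]
Let $F$ be given by Lemma \ref{law} with $\theta=1$ and $B=\max(1,\|b\|_\infty)$. Take $c:=(q+\lambda)u$ and $r\equiv0$. The numbers $u$, $c$ and $\beta$ do not depend on the initial configuration. Define
\[
Z^1:=Z^\circ+\sum_{t\geq0}\sum_{i<n}\beta^{t+1}z_i(t)\,\I_{[G_{t,i},\,G_{t,i}+8[}\,.
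\]
Since $0\leq z_i(t)<1$ for $i<n$, this step function is nondecreasing and jumps at every reset.

We compute its slack at a site $a$ from \eqref{flat}. If $N$ is a site, then $a-N$ lies in none of the intervals $[G_{s,l},G_{s,l}+8[$. The same is true if $a$ is a reset and $N$ is a link, because then $a-N\equiv12$ modulo $16$. In the remaining case,
\[
G_{t,j}-N_{ik}=(t-1)P+P/2+8(2^j-2^i+2^k)+4 .
\]
This point lies in $[G_{s,l},G_{s,l}+8[$ exactly when $s=t-1$ and $2^j+2^k=2^i+2^l$. As $i\neq k$, the latter means that $j=i$ and $l=k$. Recall that the last column of $Q$ is zero. By (a) and (d), $\Psi[Z^1]$ vanishes at all resets, and
\begin{equation}\label{gate}
\Psi[Z^1](G_{t,i})=(q+\lambda)\beta^{t+1}\Big(z_i(t)\I_{\{i<n\}}-\big(Qz(t-1)+b(t)\big)_i\Big).
\end{equation}
For $i<n$ this is nonnegative, and it vanishes if $z_i(t)>0$. For $i=n$ it equals $-(q+\lambda)\beta^{t+1}z_n(t)$.

\emph{Suppose that the machine does not accept.} Then $z_n\equiv0$, so $Z^1$ satisfies \eqref{compl}. By Proposition \ref{solve}, $v$ is finite, a band strategy is optimal, and $\cN=\infty$.

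\emph{Suppose that the machine accepts.} Let $t_0$ be the first time with $z_n(t_0)>0$, and put $a^*:=G_{t_0,n}$. Define
\[
Z:=Z^1\quad\text{on }]-\infty,a^*[,\qquad Z:=Z^1(a^*)+\beta^{t_0+1}z_n(t_0)\quad\text{on }[a^*,\infty[ .
\]
By \eqref{gate}, conditions \eqref{compl} hold at all sites up to and including $a^*$. At a later site $a$, in period $t$, formula \eqref{psi2} gives
\[
\Psi[Z](a)=\Psi[Z^1](a)+\beta^{t_0+1}z_n(t_0)K(a-a^*)-\int_{]a^*,a]}K(a-y)\,dZ^1(y).
\]
We compare the three terms with $\Lambda:=\beta^{t_0+1}K(a-a^*)$.
\begin{itemize}
\item[i.] The first term is zero if $t=t_0$. If $t>t_0$, it is at least $-12(q+\lambda)\beta^{t+1}\geq-O(\beta)\Lambda$, since $K(a-a^*)\geq\lambda2^{t_0-t-1}$.
\item[ii.] The second term is at least $4\Lambda$.
\item[iii.] After $a^*$, the function $Z^1$ increases by $\beta^{t_0+1}$ in period $t_0$, and by $n\beta^{t_0+s+1}$ in period $t_0+s$, $s\geq1$. For $y\in\,]a^*,a]$ in period $t_0+s$, property (b) gives $K(a-y)\leq2^{s+1}K(a-a^*)$. So the integral is at most $(2+O(\beta))\Lambda$.
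\end{itemize}
Consequently,
\begin{equation}\label{margin}
\Psi[Z](a)\geq\Lambda\geq\beta^{t_0+1}K(a)>0\qquad\text{for all sites }a>a^* .
\end{equation}
Proposition \ref{solve} applies to $Z$ and yields
\begin{equation}\label{bounds}
1+nt_0\leq\cN\leq1+2n(t_0+1).
\end{equation}

Theorem \ref{main} follows on taking the universal queue machine. By \eqref{bounds}, a computable bound on $\cN$ would give a computable bound on its acceptance time, and so would solve the halting problem. This proves Corollary \ref{cor}.\qed

\subsection{Proof of Theorem \ref{sub}}

We use the laws of Section \ref{sec:mainproof}, built with the given $q>0$ for part (i) and with $q=0$ for part (ii). For small $\eta>0$, put $q_\eta:=q$ in case (i) and $q_\eta:=\eta$ in case (ii). Consider the discount rate $q_\eta$ and the premium
\[
p_\eta(x):=(q_\eta+\lambda)u+(q_\eta-\eta)x .
\]
By Lemma \ref{law}(e), $\E C\leq u$, with equality in case (ii). So these are the models of the theorem, and their safety loading is positive. We mark the associated objects by the subscript $\eta$. It suffices to show that, as $\eta\downarrow0$, the number $\cN_\eta$ stays bounded if the machine accepts and tends to infinity otherwise.

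\emph{Suppose that the machine accepts.} Take first $\tilde q=q_\eta$ and $r(x)=\eta\min(x,a^*)$, which Proposition \ref{solve} allows for small $\eta$. Define a step function $Z_\eta$, with no jumps above $a^*$, as follows. At the sites $a\leq a^*$, in increasing order, let $d_\eta(a)$ be the least nonnegative jump for which the slack at $a$ is nonnegative. That slack is affine in $d_\eta(a)$ with slope $q_\eta+\lambda$, and it does not depend on later jumps. Hence \eqref{compl} holds at these sites, and the finitely many numbers $d_\eta(a)$ are continuous in $\eta$.

For $\eta=0$ they are the jumps $d(a)$ of $Z$. Thus $d_\eta(a)\leq13\beta^{t+1}$ for small $\eta$. At a site $a>a^*$, it follows from \eqref{psi2}, \eqref{margin} and (b) that the slack of $Z_\eta$ is at least
\[
K(a)\Big(\beta^{t_0+1}-2^{t_0+1}\sum_{a'\leq a^*}|d_\eta(a')-d(a')|\Big).
\]
For small $\eta$ this is positive for all such $a$. Proposition \ref{solve} gives an optimal strategy with at most $1+2n(t_0+1)$ bands and no barrier above $a^*$.

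Now replace $r(x)$ by $\eta x$, which gives the premium $p_\eta$. This changes nothing on $[0,a^*]$. Above $a^*$, where $\Zh_\eta'=0$, it only raises the slack. By Lemma \ref{ver}, the same strategy remains optimal.

\emph{Suppose that the machine does not accept.} Let $v=h_{\Zh}$ be the value function for $\eta=0$. We first show that $v_\eta\to v$ locally uniformly. We have
\[
(\cA_\eta-q_\eta)v-(\cA-q)v=
\begin{cases}
-\eta xv'&\text{in case (i)},\\
\eta\,(u\Zh'-x-\Zh)&\text{in case (ii)}.
\end{cases}
\]
Both expressions are nonpositive. In case (ii) this needs checking only on a ramp $[\underline a,a[$, where
\[
u\Zh'=\frac\varphi\lambda\leq\frac Y\lambda\leq\frac{u\nu_a}{4\lambda}\leq\frac{P+1}4<x .
\]
So $v_\eta\leq v$ by Lemma \ref{ver}(i).

For the lower bound, use in the $\eta$-model the band strategy that is optimal for $\eta=0$. From $x\leq A$ the surplus stays below $A+1$, so $\E_xT\leq1/\nb(A+1)$. Formula \eqref{dynkin} holds with equality, and its last integrand tends to zero uniformly on $[0,A+1]$ as $\eta\downarrow0$. This proves the convergence.

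Assume now that $\cN_\eta$ is bounded along a sequence $\eta\downarrow0$. Pass to a subsequence along which $\cN_\eta$ is constant and all band levels converge in $[0,\infty]$. Let $A\geq0$ exceed all the finite limits. Along a further subsequence, one of two cases occurs. Either every compact subinterval of $]A,\infty[$ eventually lies in a waiting interval, or every such subinterval eventually avoids all waiting intervals.

In the first case, pass to the limit in the integrated form of $(\cA_\eta-q_\eta)v_\eta=0$. This gives $(\cA-q)v=0$ on $]A,\infty[$. In the second case, $v'=1$ on $]A,\infty[$. Both conclusions contradict Proposition \ref{solve}. There are ramps above $A$, on which $v'>1$, and between them there are intervals on which $(\cA-q)v<0$.\qed

\subsection{Proofs of Theorems \ref{cap} and \ref{pos}}

\noindent\emph{Proof of Theorem \ref{cap}.}
Take an EXPTIME-complete language. There is a queue machine that accepts each word of the language within $J$ steps and accepts no other word, where $\log_2J$ is a polynomial in the length of the word. Apply the construction of Section \ref{sec:mainproof} to this machine. By Lemma \ref{law}(e), $c>\lambda\E C$. In the system $HS=R$ from the proof of that lemma, $H$ is fixed and $R$ depends affinely on $z(0)$. So $F$ is computable in polynomial time.

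Let $h_{\Zh}$ be the value function for the premium $c+qx$, and put $L:=(2J+7)P$. For the capped premium, consider the function $x\mapsto\Zh(\min(x,L))$. Its slack equals $\Psi[\Zh]$ on $[0,L]$. For $x>L$ it equals
\[
\Psi[\Zh](x)+q(x-L)-\int_{]L,x]}K(x-y)\,d\Zh(y).
\]
The integral vanishes for $x\leq L+1$. It is always $O(\beta)$, and hence at most $q$. By Lemma \ref{ver}, it is optimal to keep exactly the bands below $L$. The argument for \eqref{count} gives $\cN=1+\#\{a<L:d(a)>0\}$.

If the word is accepted, then $t_0\leq J+2$ and $\cN\leq k:=1+2n(J+3)$. Otherwise every reset below $L$ is a barrier, and $\cN\geq1+n(2J+7)>k$. Both $L$ and $k$ have polynomially many binary digits.\qed

\medskip
\noindent\emph{Proof of Theorem \ref{pos}.}
Let $(s_t)$ be a rational linear recurrence sequence. After dividing $s_t$ by $A^{t+1}$ for a computable integer $A$, we may assume that $|s_t|\leq1$. Apply Lemma \ref{law} with $n=1$, $Q=0$, $\theta=0$ and $b_1(t)=-s_t$, and take $c=(q+\lambda)u$. Then $\chi$ vanishes at the resets, and
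\[
\chi(G_{t,1})=(q+\lambda)\beta^{t+1}s_t .
\]
If all $s_t\geq0$, then Proposition \ref{solve} with $Z\equiv0$ shows that the barrier at $0$ is optimal.

Suppose that $s_t<0$ for some $t$. The barrier at $0$ has value $u+x$. Starting from $x=G_{t,1}$, pay out the premium until the first claim, and then use the barrier at $0$. This yields $u+x-\chi(x)/(q+\lambda)>u+x$. So the barrier at $0$ is not optimal.

It remains to exclude a barrier at a level $a>0$. Let $Z(0)=0$, and let $Z'$ be the continuous solution of the linear Volterra equation
\[
p(x)Z'(x)=\chi(x)+\int_0^xK(x-y)Z'(y)\,dy ,
\]
so that $(\cA-q)h_Z=0$. By \eqref{slopes}, $\chi(x)\geq\lambda x/4$ on $[0,1]$. The kernel is nonnegative, so $Z'>0$ on $]0,1]$ and $Z(1)\geq\lambda/(8p(1))$. Again by \eqref{slopes}, between consecutive sites $\chi$ is at least the smaller of its two end values. Hence $\chi\geq-O(\beta)\nb$ everywhere, by (b) and \eqref{small}. At a first positive zero $x$ of $Z'$ we would have
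\[
0\geq\big(Z(1)-O(\beta)\big)\nb(x)>0 .
\]
Thus $Z'>0$ on $]0,\infty[$. By the standard formula for barrier strategies (see \cite[Sect.~4]{MP}), the barrier at $a$ has value $h_Z(x)/h_Z'(a)$ for $x\leq a$. At $x=0$ this is $u/(1+Z'(a))<u$, which is less than the value of the barrier at $0$. So no barrier strategy is optimal.\qed

\section{Conclusions}\label{sec:remarks}

We have shown that, when the surplus earns interest at the discount rate, the dividend problem can carry out any computation. For this model there is no computable criterion for the optimality of finitely many bands that covers all of $\cR$. In particular, a procedure that adds bands until the HJB equation holds cannot be supplied with a test that predicts whether it will stop.

These results concern exact optimality. In our instances, discarding the bands above level $mP$ costs only $O(\beta^{m+1})$, so they do not obstruct numerical approximation. For an interest rate strictly below the discount rate, we have proved undecidability only for the limits in Theorem \ref{sub}, not for a single fixed model. We do not know whether Theorem \ref{main} remains true for claims with a rational Laplace transform. Nor do we know whether the single-barrier problem of Theorem \ref{pos} is undecidable.

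\end{document}
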